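# On Quadratic Growth of Smooth Functions on Arbitrary Sets in Banach Spaces

Claude

*Autonomous unpublished manuscript*

Second order sufficient conditions for minimizing a smooth function on an arbitrary set yield quadratic growth. We determine the Banach spaces in which such growth is always available. Every Banach space has exactly one of two properties. Either every proper lower semicontinuous function bounded below on a closed bounded set acquires a minimizer with quadratic growth after adding an arbitrarily small polynomial of degree two, or the space contains a compact set on which no twice differentiable function has quadratic growth at any point. A martingale inequality decides between them. For Banach lattices and UMD spaces the first property is equivalent to the existence of a 2-uniformly convex renorming, which is the known criterion for linear perturbations. We construct a space showing that this equivalence fails in general.

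*Keywords:* Second order sufficient condition, quadratic growth, variational principle, martingale, cotype, uniform convexity.

*2020 Mathematics Subject Classification:* 49K27, 46B20, 46B09.

## 1. Introduction

Let $U$ be an arbitrary subset of a real Banach space $X$, and consider the problem

$$\text{minimize } f(x),\quad \text{s.t. } x\in U. \tag{1}$$

Second order sufficient conditions in this generality were obtained by Frankowska and Osmolovskii [5] for smooth $f$, and by Ioffe [6] for compositions of a sublinear function with a smooth mapping. For smooth $f$, the hypotheses of Ioffe's theorem imply *quadratic growth* at the point $\bar x\in U$ (Proposition 2.1): for some $c>0$,

$$f(u)\ge f(\bar x)+c\|u-\bar x\|^2\quad\text{for all } u\in U \text{ near } \bar x. \tag{2}$$

These theorems place no restriction on $X$. Yet if $U=X$ and $f$ is twice differentiable, (2) forces $X$ to be isomorphic to a Hilbert space. For other sets the curvature of $U$ can replace that of $f$: a nonzero linear functional grows quadratically from its minimizer on the unit ball of $L^p$, $1<p\le2$. So in which spaces does every constraint set admit a smooth function satisfying (2)?

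The paper answers this question with three results.

* Every nonempty compact set admits a twice differentiable function with quadratic growth at some point if and only if $X$ satisfies the martingale inequality (M) of Section 2. In that case quadratic growth is obtained, for every proper lower semicontinuous cost bounded below on a closed bounded set, by an arbitrarily small perturbation of degree two (Theorem 4.1).
* Such a space is superreflexive and has cotype 2 (Theorem 3.3). Hence $L^1$, $C[0,1]$ and $L^p$, $2<p\le\infty$, each contain a compact set on which no smooth cost satisfies the hypotheses of Ioffe's theorem at any point.
* There is a space satisfying (M) that has no equivalent 2-uniformly convex norm (Theorem 5.1). No Banach lattice or UMD space is of this kind (Corollary 4.2).

The compact sets we construct are not claimed to be convex. The negative statements concern smooth costs, since the composite cost $\|x-\bar x\|$ always satisfies (2).

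The closest earlier results deal with linear perturbations. Spingarn and Rockafellar [12] showed that second order sufficient conditions are generic in finite dimensional nonlinear programming. In Banach spaces, Stegall's principle [13] produces minimizers, and a 2-uniformly convex norm makes their growth quadratic; see Fabian [4] and Borwein and Preiss [2] for the dual form of this fact. Wang [14] recently proved the converse, also in dual form. Thus linear perturbations suffice exactly when $X$ has an equivalent 2-uniformly convex norm (Proposition 4.3). When the second derivative of the cost is also at our disposal, it can be chosen after the point $\bar x$. Theorem 5.1 shows that this freedom changes the answer.

Section 2 collects definitions and known facts. Section 3 proves that (M) is necessary and derives its geometric consequences. The main theorem is in Section 4, and the example is in Section 5.

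## 2. Preliminaries

Quadratic forms are assumed continuous, with $\|Q\|=\sup_{\|h\|\le1}|Q(h)|$. The set $\mathcal Q$ of forms of norm at most one is convex, and compact in the topology of pointwise convergence. We call $f$ *twice differentiable* at $\bar x$ if

$$f(\bar x+h)=f(\bar x)+\langle x^*,h\rangle+Q(h)+o(\|h\|^2) \tag{3}$$

for some $x^*\in X^*$ and some quadratic form $Q$.

Let $T(U,\bar x)$ be the contingent cone. Let $T^2(U,\bar x;h)$ be the set of $v$ with $d(\bar x+t_mh+t_m^2v,U)=o(t_m^2)$ for some $t_m\downarrow0$. Put $K_c=\{h\in T(U,\bar x):\langle x^*,h\rangle\le0\}$. For (1), the approximation hypothesis and the second order condition of [6, Theorem 4.1] read as follows.

(H) For each $\lambda>0$ there is $\varepsilon>0$ with this property: if $u\in U-\bar x$, $\|u\|\le\varepsilon$ and $\langle x^*,u\rangle\le\varepsilon\|u\|$, then $\|h-u\|\le\lambda\|u\|$ and $\|h+v-u\|\le\lambda\|u\|^2$ for some $h\in K_c$ and $v\in T^2(U,\bar x;h)$.

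(S) There is $c_0>0$ such that $\langle x^*,v\rangle+Q(h)\ge c_0\|h\|^2$ for all $h\in K_c$ and $v\in T^2(U,\bar x;h)$.

**Proposition 2.1.** *Assume* (3). *Then* (H) *and* (S) *together imply* (2), *and* (2) *implies* (S).

*Proof.* The first part is the argument of [6]. Suppose that $0\ne u_m\in U-\bar x$, $u_m\to0$ and $f(\bar x+u_m)-f(\bar x)\le\frac{c_0}2\|u_m\|^2$. Then $\langle x^*,u_m\rangle\le O(\|u_m\|^2)$, so (H) supplies $h_m,v_m$ with $\lambda=\lambda_m\to0$. By [6, Proposition 2.3], $h_m+v_m\in T^2(U,\bar x;h_m)$. Hence

$$f(\bar x+u_m)-f(\bar x)=\langle x^*,h_m+v_m\rangle+Q(h_m)+o(\|u_m\|^2)\ge(c_0-o(1))\|u_m\|^2,$$

a contradiction. For the second part, insert $u=\bar x+t_mh+t_m^2v+o(t_m^2)$ into (2) and use $\langle x^*,h\rangle\le0$. □

All martingales $(M_k)_{k=0}^n$ are defined on finite probability spaces whose points have positive probability, and $\mathcal F_0$ is trivial. We write $d_k=M_k-M_{k-1}$ and $\mathbb E_k=\mathbb E(\cdot\,|\,\mathcal F_k)$. An object indexed by $k$ is *predictable* if it is $\mathcal F_{k-1}$-measurable. Put

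$$q_k=\max_{Q\in\mathcal Q}\mathbb E_{k-1}Q(d_k),$$

where the maximum is taken separately on each atom of $\mathcal F_{k-1}$. Our condition on $X$ is:

(M) There is $C$ such that every martingale in the unit ball of $X$ satisfies

$$\sum_k\mathbb E\|d_k\|^2\le C\Big(1+\sum_k\mathbb E q_k\Big).$$

A norm $|\cdot|$ is *2-uniformly convex* if for some $\alpha>0$

$$\Big|\frac{x+y}2\Big|^2+\alpha\Big|\frac{x-y}2\Big|^2\le\frac{|x|^2+|y|^2}2\quad\text{for all }x,y. \tag{4}$$

This is the same as having modulus of convexity of power type 2 [1]. We call $X$ *2-convexifiable* if it has such an equivalent norm. Applying (4) to $M_{k-1},M_k$ and using Jensen's inequality, we get

$$\sum_k\mathbb E|d_k|^2\le\frac2\alpha\,\mathbb E|M_n|^2. \tag{5}$$

In particular, 2-convexifiable spaces satisfy (M).

Recall that $X$ has *cotype 2* if $\sum\|x_i\|^2\le C\,\mathbb E\|\sum\epsilon_ix_i\|^2$ for all finite families, where the $\epsilon_i$ are independent random signs. We need four known facts.

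**Proposition 2.2.**

(i) (Pisier [10].) *If $\sum\mathbb E\|d_k\|^2\le C\,\mathbb E\|M_n\|^2$ for all martingales, then $X$ is 2-convexifiable.*

(ii) (James [7].) *If $X$ is not superreflexive, there is $\theta>0$ such that for every $n$ the unit ball contains $s_1,\dots,s_n$ with*
$$\operatorname{dist}(\operatorname{conv}\{s_1,\dots,s_j\},\operatorname{conv}\{s_{j+1},\dots,s_n\})\ge\theta,\qquad 1\le j<n.$$

(iii) (Maurey and Pisier; see [3, Chapter 12].) *Replacing random signs by standard Gaussian variables gives an equivalent definition of cotype 2.*

(iv) (Stegall [13]; see [9, Section 5].) *Let $X$ be reflexive, and let $J$ be proper, lower semicontinuous and bounded below on a closed bounded set. Then $J+y^*$ attains its minimum on this set for a dense set of $y^*\in X^*$.*

## 3. Basic model – necessary condition

**Theorem 3.1.** *If* (M) *fails, there is a nonempty compact $U\subset X$ such that* (2) *fails for every $\bar x\in U$, every $c>0$ and every $f$ twice differentiable at $\bar x$.*

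The set will be an infinite sum of finite sets, each of which excludes a range of pairs $(x^*,Q)$ from the inequality

$$\langle x^*,h\rangle+Q(h)\ge\|h\|^2. \tag{6}$$

**Lemma 3.2.** *Suppose* (M) *fails. Let $R\ge1$, $\rho>0$ and $\|e\|=1$. There is a nonempty finite set $V$ in the ball of radius $\rho$ about zero with the following property. Whenever $v\in V$, $\|x^*\|\le R$, $\|Q\|\le R$ and $\langle x^*,e\rangle\ge1/R$, inequality* (6) *fails for some $h\in V-v$.*

*Proof.* We shall choose small $\varepsilon,\delta\in(0,1)$ and then a large $C\ge B:=3R^2/\delta$, in this order. The constants $c_1,c_2,c_3$ below depend only on $R$.

Take a martingale in the unit ball with $\sum\mathbb E(\|d_k\|^2-Cq_k)>C$. Regard the atoms of its filtration as vertices of a rooted tree. For a vertex $a$, let $x_a$ be the value of the martingale. If $a$ is not terminal, let $\mathbb E_a$ denote averaging over its immediate successors $b$, and put

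$$d=x_b-x_a,\qquad q_a=\max_{Q\in\mathcal Q}\mathbb E_aQ(d),\qquad \gamma_a=\mathbb E_a\|d\|^2-Cq_a\le4.$$

Set $w_a=0$ at terminal vertices and $w_a=\max\{0,\gamma_a+\mathbb E_aw_b\}$ elsewhere. At the root, $w\ge B$. Choose a deepest vertex $o$ with $w_o\ge B$, and keep only $o$ and its descendants. On this subtree $0\le w\le B+4$. Put

$$y_a=x_a-\delta w_ae,\qquad V=\{\varepsilon y_a\}.$$

Since $\|y_a\|\le8R^2$, the set $V$ lies in the required ball if $\varepsilon$ is small.

Suppose that (6) holds on $V-v$ for some $v,x^*,Q$ as in the statement. Let $a$ be a deepest vertex with $v=\varepsilon y_a$. For every vertex $b$, the vector $\Delta=y_b-y_a$ satisfies

$$\varepsilon^{-1}\langle x^*,\Delta\rangle+Q(\Delta)\ge\|\Delta\|^2. \tag{7}$$

If $w_a=0$, take $b=o$. Then $\langle x^*,\Delta\rangle\le2R-\delta B/R=-R$ and $Q(\Delta)\le256R^5$. This contradicts (7) for small $\varepsilon$.

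So $w_a>0$. Let $b$ range over the immediate successors of $a$. Then $\mathbb E_a\Delta=\delta\gamma_ae$. Put

$$t=\langle x^*,e\rangle,\qquad \Pi h=h-t^{-1}\langle x^*,h\rangle e,\qquad s=t^{-1}\langle x^*,\Delta\rangle .$$

We have $\|\Pi\|\le1+R^2$, $\Delta=\Pi d+se$ and $\mathbb E_as=\delta\gamma_a$. Both $\Pi d$ and $s$ are bounded in terms of $R$, so $Q(\Delta)\le Q(\Pi d)+c_1|s|$.

By (7), $s\ge-\varepsilon R^2\|\Delta\|^2$, and therefore $|s|\le s+2\varepsilon R^2\|\Delta\|^2$. If $4c_1\varepsilon R^2\le1$, then (7) gives

$$\tfrac12\|\Delta\|^2\le(t/\varepsilon+c_1)s+Q(\Pi d).$$

Averaging, we obtain

$$\tfrac12\mathbb E_a\|\Delta\|^2\le\lambda\gamma_a+c_2q_a,\qquad\text{where } \lambda=(t/\varepsilon+c_1)\delta. \tag{8}$$

On the other hand, $d=\Pi\Delta+t^{-1}\langle x^*,d\rangle e$, and $\langle x^*,\cdot\rangle^2$ is a quadratic form of norm at most $R^2$. Hence

$$\mathbb E_a\|d\|^2\le c_3\big(\tfrac12\mathbb E_a\|\Delta\|^2+q_a\big)\le c_3\lambda\,\mathbb E_a\|d\|^2+c_3(c_2+1-\lambda C)q_a .$$

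Choose $\delta$ so that $c_3\lambda\le1/2$ for all $t\in[1/R,R]$. Then choose $C$ so that $\lambda C\ge c_2+1$ for all these $t$. It follows that $d=0$ for every successor, so $\gamma_a=q_a=0$. Now (8) gives $\Delta=0$ for every successor, contrary to the choice of $a$. □

*Proof of Theorem 3.1.* Let $R\in\mathbb N$. Since (M) fails, some martingale has a vertex with $\mathbb E_a\|d\|^2>Rq_a$. So there is a finite set $A_R$ of nonzero vectors such that every form with $\|Q\|\le R$ satisfies $Q(h)<\|h\|^2$ for some $h\in A_R$. After scaling, $\sum_{h\in A_R}\|h\|\le2^{-R}$.

Let $e_1,e_2,\dots$ enumerate the vectors $\pm h/\|h\|$ with $h\in\bigcup_RA_R$. For $i\le R$, let $V_{R,i}$ be given by Lemma 3.2 with $e=e_i$ and $\rho=2^{-R}/R$. Put

$$U=\sum_{R=1}^\infty\Big(\sum_{h\in A_R}\{0,h\}+\sum_{i\le R}V_{R,i}\Big).$$

This is a continuous image of a product of finite sets, so it is compact.

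Suppose that (2) and (3) hold at $\bar x\in U$. After multiplying $f$ by a positive constant, (6) holds for all small $h\in U-\bar x$. Fix a representation of $\bar x$ as a sum. If $v$ is its component in a summand $V$, then $V-v\subset U-\bar x$.

If $\langle x^*,e_i\rangle>0$ for some $i$, this contradicts the property of $V_{R,i}$ for large $R$. Otherwise $x^*$ vanishes on every $A_R$. For $h\in A_R$, one of $\pm h$ belongs to $U-\bar x$. So for large $R$ we get $Q(h)\ge\|h\|^2$ on all of $A_R$, again a contradiction. □

We next show that (M) is a strong restriction on the space.

**Theorem 3.3.** *A space satisfying* (M) *has cotype 2 and is superreflexive.*

*Proof.* Let $G=\sum_{i\le m}g_ix_i$ with independent standard Gaussian $g_i$, normalized by $\mathbb E\|G\|^2=1/16$. Let $S_k$, $k\le N$, be the random walk whose independent steps $h$ are uniformly distributed over the $2m$ vectors $\pm\sqrt{m/N}\,x_i$. Then

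$$\mathbb E\|h\|^2=\frac1N\sum\|x_i\|^2,\qquad \mathbb EQ(h)=\frac1N\,\mathbb EQ(G)\le\frac1{16N}\quad(Q\in\mathcal Q).$$

By the central limit theorem and boundedness of fourth moments, $\mathbb E\|S_N\|^2\to1/16$. Take $N$ so large that $\mathbb E\|S_N\|^2\le1/8$ and $\|h\|\le1/2$.

Stop the walk when $\|S_k\|\ge1/2$. The stopped walk stays in the unit ball. By Doob's inequality, stopping occurs with probability at most $1/2$. So (M) gives $\frac12\sum\|x_i\|^2\le C(1+1/16)$. By Proposition 2.2(iii), $X$ has cotype 2.

Suppose now that $X$ is not superreflexive. Take $s_1,\dots,s_n$ from Proposition 2.2(ii), with $n=2^{N+L}$ and $N,L$ to be chosen. For $A\subset\{1,\dots,n\}$, let $s_A$ be the mean of the $s_i$, $i\in A$.

Given $A$ whose cardinality is a multiple of $2^L$, pass to a random subset of half the size as follows. Choose $\ell\in\{0,\dots,L-1\}$ with probability $\beta2^\ell$, where $\beta=(2^L-1)^{-1}$. Split $A$ into $2^\ell$ consecutive equal parts $A'$. From each part keep its first half $A'_-$ or its second half $A'_+$, independently and with equal probabilities. The increment of $s_A$ is

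$$h=2^{-\ell}\sum_{A'}\epsilon_{A'}d_{A'},\qquad d_{A'}=\tfrac12(s_{A'_+}-s_{A'_-}),\qquad \|d_{A'}\|\ge\theta/2 .$$

It has mean zero. By cotype 2, $\mathbb E\|h\|^2\ge c\beta L$ with $c>0$ independent of $N,L,A$.

For $Q\in\mathcal Q$ we have $Q(d_{A'})=\frac12(Q(s_{A'_+})+Q(s_{A'_-}))-Q(s_{A'})$. So the following sum telescopes:

$$\mathbb EQ(h)=\beta\sum_{\ell<L}2^{-\ell}\sum_{A'}Q(d_{A'})\le2\beta .$$

Starting from $\{1,\dots,n\}$, we can make $N$ such steps. Then (M) gives $N\beta(cL-2C)\le C$. This is false if $cL>2C$ and $N$ is large. □

## 4. Basic model – sufficient condition

We can now state the main theorem.

**Theorem 4.1.** *For a Banach space $X$ the following are equivalent.*

(a) *For every nonempty compact $U\subset X$ there are $\bar x\in U$ and a function $f$, twice differentiable at $\bar x$, satisfying* (2).

(b) *$X$ satisfies* (M).

(c) *Let $U\subset X$ be closed and bounded, let $J:U\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below, and let $\varepsilon>0$. Then there are $\bar x\in\operatorname{dom}J$, $c>0$, $x^*\in X^*$ and a quadratic form $Q$, with $\|x^*\|\le\varepsilon$ and $\|Q\|\le\varepsilon$, such that*

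$$J(u)+\langle x^*,u-\bar x\rangle+Q(u-\bar x)\ge J(\bar x)+c\|u-\bar x\|^2\quad\text{for all }u\in U. \tag{9}$$

*Proof.* Taking $J=0$ shows that (c) implies (a). Theorem 3.1 shows that (a) implies (b).

Assume (b). Following the method of Pisier's renorming theorem [10], we optimize over martingales. Let $B$ be the open unit ball. For $x\in B$ put

$$\Psi(x)=\inf\sum_k\mathbb E\,(Cq_k-\|d_k\|^2),$$

where the infimum is over all martingales in $B$ starting at $x$. Then $-C\le\Psi\le0$. A martingale in $B$ remains in $B$ after a small translation, so $\Psi$ is upper semicontinuous.

Fix $x$ with $\|x\|\le1/2$. Let $h$ be a finitely valued random vector of mean zero with $x+h\in B$. Making the step $h$ and continuing with almost optimal martingales, we get

$$\max_{Q\in\mathcal Q}\ \mathbb E\big[\Psi(x+h)-\Psi(x)+CQ(h)-\|h\|^2\big]\ge0 .$$

The laws of such $h$ form a convex set. The expectation is affine in the law, and it is affine and continuous on the compact convex set $\mathcal Q$. By the minimax theorem, a single $Q_x\in\mathcal Q$ serves for all $h$.

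Thus the convex envelope of the bounded function

$$h\mapsto\Psi(x+h)-\Psi(x)+CQ_x(h)-\|h\|^2,\qquad h\in B-x,$$

vanishes at zero. The envelope is at most $2C$ for $\|h\|<1/2$, so it has a subgradient $p_x$ at zero with $\|p_x\|\le4C$. Therefore

$$\Psi(x+h)-\Psi(x)\ge\langle p_x,h\rangle-CQ_x(h)+\|h\|^2\quad\text{whenever }x+h\in B. \tag{10}$$

By scaling, we may assume that $U$ lies in the ball of radius $1/2$. By Theorem 3.3, $X$ is reflexive. For $\delta>0$, Proposition 2.2(iv) gives $y^*$ with $\|y^*\|\le\delta$ such that $J-\delta\Psi+y^*$ attains its minimum on $U$ at some $\bar x$. Combining this with (10) at $x=\bar x$ gives (9) with

$$x^*=y^*-\delta p_{\bar x},\qquad Q=\delta CQ_{\bar x},\qquad c=\delta .$$

It remains to take $\delta$ small. □

By Proposition 2.1, if $J$ is the restriction to $U$ of a twice differentiable function, the perturbed problem in (c) satisfies (S). We do not assert that it satisfies (H). If (M) fails, then (H) and (S) never hold together on the set of Theorem 3.1.

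**Corollary 4.2.** *Let $X$ be a Banach lattice or a UMD space. Then the properties in Theorem 4.1 hold if and only if $X$ is 2-convexifiable. In particular, they hold in $L^p(0,1)$ exactly when $1<p\le2$, and they fail in $C[0,1]$.*

*Proof.* Sufficiency follows from (5). For necessity, $X$ is superreflexive and has cotype 2 by Theorem 3.3. A lattice with these properties is 2-convexifiable [8, Section 1.f]. In a UMD space of cotype 2,

$$\sum\mathbb E\|d_k\|^2\le C_1\mathbb E\Big\|\sum\epsilon_kd_k\Big\|^2\le C_2\,\mathbb E\|M_n\|^2,$$

and Proposition 2.2(i) applies. □

For comparison, here is the known result on linear perturbations in our terms.

**Proposition 4.3.** *Property* (c) *holds with $Q=0$ if and only if $X$ is 2-convexifiable.*

*Proof.* Under (4), a suitable multiple of $|\cdot|^2$ satisfies (10) with $Q_x=0$, and the end of the preceding proof applies.

Conversely, let (c) hold with $Q=0$. Then $X$ is reflexive. Let $\varphi$ be a 1-Lipschitz convex function on $X^*$. Apply (9) to its conjugate, whose domain lies in the unit ball of $X$. Taking conjugates again gives

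$$\varphi(-x^*+k)\le\varphi(-x^*)+\langle k,\bar x\rangle+\|k\|^2/(4c)\quad\text{for all }k\in X^*.$$

So every 1-Lipschitz concave function on $X^*$ has a proximal subgradient somewhere. By Wang [14, Theorem 1.6], this property is equivalent to $X^*$ having martingale type 2. By [10] and duality, $X$ is 2-convexifiable. □

## 5. A space in which linear perturbations do not suffice

**Theorem 5.1.** *There is an $\ell_2$-sum of finite dimensional spaces that satisfies* (M) *and is not 2-convexifiable. In this space property* (c) *of Theorem 4.1 holds, but fails if we require $Q=0$.*

Superreflexive spaces of cotype 2 that are not 2-convexifiable go back to Pisier; see [11]. Here we need to establish (M) as well. The idea is to use a norm on a dyadic tree that puts extra weight on a few levels. The levels on which a martingale can accumulate large quadratic variation turn out to be predictable, so a quadratic form chosen in advance captures that variation.

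Fix a depth $D$. A *node* of level $\ell\in\{0,\dots,D-1\}$ is a dyadic interval $I\subset[0,1)$ of length $2^{-\ell}$. Its halves are its *children*. A real function on nodes is *additive* if its value at each node with children is the sum of its values at them.

For any function $h$ on nodes and any set $W$ of levels, put

$$H_\ell(h)=\sum_{I\text{ of level }\ell}h(I)^2,\qquad H_W=\sum_{\ell\in W}H_\ell,\qquad H=\sum_\ell H_\ell ,$$

$$P(h)=\inf_\pi\sum_I\frac{h(I)^2}{\sqrt{\pi(I)}}.$$

The infimum is over strictly positive additive $\pi$ with $\pi([0,1))=1$. Clearly $H\le P$.

**Lemma 5.2.** *The function $\sqrt P$ is a norm, and $\sum\mathbb EP(d_k)\le6\,\mathbb EP(M_n)$ for every martingale.*

*Proof.* For real $a,b$ and positive $u,v$, the two-point inequality for the exponent $4/3$ (see [1]) and Hölder's inequality give

$$\Big(\frac{a+b}2\Big)^2+\frac13\Big(\frac{a-b}2\Big)^2\le\Big(\frac{|a|^{4/3}+|b|^{4/3}}2\Big)^{3/2}\le\frac12\Big(\frac{a^2}{\sqrt u}+\frac{b^2}{\sqrt v}\Big)\sqrt{\frac{u+v}2}.$$

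Apply this at each node, using the mean of almost optimal weights for $x$ and $y$. We get (4) for $\sqrt P$ with $\alpha=1/3$. In particular the locally bounded function $P$ is convex, so $\sqrt P$ is a norm. Now use (5). □

Let $\Lambda$ divide $D$. Split the levels into *blocks* of $\Lambda$ consecutive levels. A function $z$ on the nodes of a block $\mathcal B$ is *additive in $\mathcal B$* if the additivity relation holds at all levels of $\mathcal B$ except the last. For such $z$, let $|z|_{\mathcal B}$ be the sum of $|z(I)|$ over the last level of $\mathcal B$.

**Lemma 5.3.** *Let $0<\varepsilon<1$. Every additive $x$ can be written as $y+z$, where $z$ is additive in each block and*

$$H(y)\le H_W(x)+4\varepsilon P(x),\qquad \Lambda\sum_{\mathcal B}|z|_{\mathcal B}^2\le12\,\varepsilon^{-2}P(x)$$

*for some set $W$ of at most $\Lambda^5/\varepsilon^2$ levels.*

*Proof.* Choose $\pi$ with $\sum_Ix(I)^2/\sqrt{\pi(I)}\le2P(x)$. Let $\sigma_{\mathcal B}$ be the part of this sum belonging to $\mathcal B$. Put $\theta=\varepsilon^2/\Lambda^4$.

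The nodes with $\pi\ge\theta$ form a tree with at most $1/\theta$ leaves. So at most $1/\theta$ nodes have two children with $\pi\ge\theta$. Let $W$ be the union of the blocks containing such a node. On these blocks set $y=x$ and $z=0$.

Let $\mathcal B$ be any other block. Its first level has at most $\varepsilon^{-2}$ nodes $J$ with $\pi(J)\ge\varepsilon^2$. From each such $J$, follow a chain to the last level of $\mathcal B$, always passing to a child with the larger value of $\pi$. The discarded children have $\pi<\theta$. Set $z=x(J)$ on the chain of $J$, set $z=0$ off the chains, and put $y=x-z$. Then $z$ is additive in $\mathcal B$.

Nodes off the chains have $\pi<\varepsilon^2$, so they contribute at most $\varepsilon\sigma_{\mathcal B}$ to $H_{\mathcal B}(y)$. On a chain, $-y(I)$ is the sum of the values of $x$ at fewer than $\Lambda$ discarded children. By Cauchy's inequality, the chains contribute at most $\Lambda^2\sqrt\theta\,\sigma_{\mathcal B}=\varepsilon\sigma_{\mathcal B}$. Thus $H_{\mathcal B}(y)\le2\varepsilon\sigma_{\mathcal B}$. Also,

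$$\Lambda|z|_{\mathcal B}^2\le\varepsilon^{-2}H_{\mathcal B}(z)\le2\varepsilon^{-2}\big(H_{\mathcal B}(x)+H_{\mathcal B}(y)\big)\le6\varepsilon^{-2}\sigma_{\mathcal B}.$$

Summing over the blocks completes the proof. □

The next lemma is the prediction step. It is essential that $N$ does not depend on the length of the block.

**Lemma 5.4.** *For every $\varepsilon>0$ there is an integer $N(\varepsilon)$, independent of $\Lambda$ and $D$, with the following property. Let $(Z_k)$ be a martingale of functions additive in a block $\mathcal B$. Then there are predictable sets $W_k\subset\mathcal B$ of at most $N(\varepsilon)$ levels such that*

$$\sum_k\mathbb E\max_{\ell\in\mathcal B\setminus W_k}H_\ell(Z_k-Z_{k-1})\le\varepsilon\Lambda\,\mathbb E|Z_n|_{\mathcal B}^2 .$$

*An empty maximum is zero.*

*Proof.* All nodes in this proof belong to $\mathcal B$. Let $\mu_n$ be the function additive in $\mathcal B$ that equals $|Z_n(I)|$ on the last level. Put $\mu_k=\mathbb E_k\mu_n$ and $m_k=\mathbb E_k|Z_n|_{\mathcal B}$. We regard $\mu_k$ as a measure on unions of nodes. Its total mass is $m_k$, and $|Z_k(I)|\le\mu_k(I)$. Write

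$$g_k=Z_k-Z_{k-1},\quad b_k=\mu_k-\mu_{k-1},\quad \nu_k=\mu_k+\mu_{k-1},\quad \bar m_k=m_k+m_{k-1}.$$

Then $|g_k(I)|\le\nu_k(I)$. By orthogonality of martingale differences,

$$\sum_k\mathbb EH_{\mathcal B}(g_k)\le\Lambda\,\mathbb Em_n^2,\qquad\sum_k\mathbb EH_{\mathcal B}(b_k)\le\Lambda\,\mathbb Em_n^2. \tag{11}$$

*Step 1: nodes of small mass.* For $\kappa>0$, let $F_k$ be the sum of $g_k(I)^2$ over all nodes with $\nu_k(I)\le\kappa\bar m_k$. We claim that

$$\sum_k\mathbb EF_k\le42\sqrt\kappa\,\Lambda\,\mathbb Em_n^2. \tag{12}$$

Fix a level, and let $F_k'$ be its contribution to $F_k$. Consider the martingale $\xi_k=(m_k,(Z_k(I))_I)$, with $I$ ranging over that level, and the convex $C^1$ function $\Phi=\|\cdot\|_{3/2}^2$. Along $\xi(t)=\xi_{k-1}+th$, where $h=\xi_k-\xi_{k-1}$, direct differentiation gives

$$\frac{d^2}{dt^2}\Phi(\xi(t))\ge\|\xi(t)\|_{3/2}^{1/2}\sum_{i:\,h_i\ne0}|\xi_i(t)|^{-1/2}h_i^2$$

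for all but finitely many $t$.

For $1/3\le t\le2/3$, the first coordinate of $\xi(t)$ is at least $\bar m_k/3$. The coordinates counted in $F_k'$ are at most $\kappa\bar m_k$ in modulus. Taylor's formula therefore yields

$$\Phi(\xi_k)-\Phi(\xi_{k-1})-\Phi'(\xi_{k-1})h\ge\frac{F_k'}{6\sqrt{3\kappa}}.$$

Take expectations and sum over $k$ and over the levels. Since $\Phi(\xi_n)\le4m_n^2$, we obtain (12).

*Step 2: choice of $W_k$.* Fix a positive integer $r$ and put $\eta=\kappa/(6r)$. Call $I$ *heavy* if $\mu_{k-1}(I)>\eta m_{k-1}$, and *light* otherwise. The heavy nodes form a forest with at most $1/\eta$ leaves. So at most $2/\eta$ of them do not have exactly one heavy child.

Let $W_k$ consist of the levels of $\mathcal B$ within distance $r$ of the level of such a node, or of the first or last level of $\mathcal B$. This set is predictable and has at most $(2r+1)(2/\eta+2)$ elements.

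*Step 3: the remaining levels.* We drop the index $k$ from $g,b,\nu,\bar m,F$. Let $\ell\in\mathcal B\setminus W_k$ and $1\le i\le r$, and let $J$ be a node of level $\ell-i$.

If $J$ is heavy, it has exactly one heavy descendant at each level down to $\ell+i$. Let $J'$ be the one at level $\ell+i$. If $J$ is light, put $J'=\emptyset$. In both cases $S=J\setminus J'$ is a union of at most $2r$ light nodes, so

$$\mu_{k-1}(S)\le\kappa\bar m/3 .$$

Every node of level $\ell$ in $J$ lies in $S$, except for at most one heavy node. At that node, $g$ equals $g(J)-\sum_sg(A_s)$, where the $A_s$ are $i$ disjoint nodes contained in $S$. Consequently

$$\sum_{I\subset J}g(I)^2\le2g(J)^2+2\Big(\sum_sg(A_s)\Big)^2+\sum_{I\subset S}g(I)^2, \tag{13}$$

where $I$ ranges over level $\ell$, and the sum over $s$ is empty if $J$ is light.

If $\nu(S)\le\kappa\bar m$, the last two terms of (13) total at most $2r+1$ times the part of $F$ coming from nodes contained in $J$.

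If $\nu(S)>\kappa\bar m$, then $b(S)=\nu(S)-2\mu_{k-1}(S)\ge\nu(S)/3$. The same two terms then total at most

$$3\nu(S)^2\le27\,b(S)^2\le54\big(b(J)^2+b(J')^2\big).$$

Summing (13) over $J$ and averaging over $i$, we get

$$H_\ell(g)\le\frac{2H_{\mathcal B}(g)+54H_{\mathcal B}(b)}r+(2r+1)F .$$

The right side does not depend on $\ell$. By (11) and (12), the sum in the lemma is at most

$$\big(56/r+42(2r+1)\sqrt\kappa\big)\Lambda\,\mathbb Em_n^2 .$$

Choose $r$ large and then $\kappa$ small, depending only on $\varepsilon$. □

Call a set of levels *$(\Lambda,L)$-sparse* if it has at most $L$ elements in each block of length $\Lambda$. Put

$$T_{\Lambda,L}(h)=\max\{H_W(h):W\text{ is }(\Lambda,L)\text{-sparse}\}.$$

This is the square of a seminorm, and $T_{\Lambda,L}\le H$.

**Proposition 5.5.** *Let $0<\varepsilon<1$, $L\in\mathbb N$ and $L'=N(\varepsilon^3/(12L))$. For every martingale of additive functions there are predictable $(\Lambda,L')$-sparse sets $W_k$ such that*

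$$\sum_k\mathbb ET_{\Lambda,L}(d_k)\le4\sum_k\mathbb EH_{W_k}(d_k)+6\,\mathbb E\max_{|W|\le\Lambda^5/\varepsilon^2}H_W(M_n)+26\varepsilon\,\mathbb EP(M_n).$$

*Proof.* Decompose each value of $M_n$ by Lemma 5.3, so that $M_n=Y+Z$. Let $a_k$ and $g_k$ be the differences of the martingales $\mathbb E_kY$ and $\mathbb E_kZ$. Then $d_k=a_k+g_k$.

Apply Lemma 5.4 to $\mathbb E_kZ$ in each block, with parameter $\varepsilon^3/(12L)$. Let $W_k$ be the union of the resulting sets. The second estimate of Lemma 5.3 gives

$$\sum_k\mathbb ET_{\Lambda,L}(g_k)\le\sum_k\mathbb EH_{W_k}(g_k)+\varepsilon\,\mathbb EP(M_n).$$

We also have

$$T_{\Lambda,L}(d_k)\le2T_{\Lambda,L}(g_k)+2H(a_k),\qquad H_{W_k}(g_k)\le2H_{W_k}(d_k)+2H(a_k),$$

and $\sum\mathbb EH(a_k)\le\mathbb EH(Y)$. Combining these with the first estimate of Lemma 5.3 proves the claim. □

*Proof of Theorem 5.1.* Fix $K\in\mathbb N$ and put $\varepsilon=2^{-K}$. Starting from $L_{00}=1$, define $L_{ij}$ and $\Lambda_i$ for $0\le i,j\le K$ as follows. Given $L_{i0}$, put

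$$L_{i,j+1}=N\big(\varepsilon^3/(12L_{ij})\big).$$

Let $\Lambda_i$ be a power of two with $\Lambda_i\ge2^K\max_jL_{ij}$, and put $L_{i+1,0}=\Lambda_i^5/\varepsilon^2$. Finally take $D=\Lambda_K$, which is divisible by every $\Lambda_i$.

Write $T_{ij}=T_{\Lambda_i,L_{ij}}$. Let $X_K$ be the space of additive functions with the norm

$$\|h\|^2=P(h)+\sum_{i,j=0}^K2^{K-i-j}\,T_{ij}(h).$$

Let $X$ be the $\ell_2$-sum of the spaces $X_K$.

*The space $X$ satisfies* (M). Consider a martingale in $X_K$. The terms of the norm with $i=K$ or $j=K$ total at most $4H$. By orthogonality and Lemma 5.2, these terms and $P$ together contribute at most $10\,\mathbb EP(M_n)$ to $\sum\mathbb E\|d_k\|^2$.

For $i,j<K$, Proposition 5.5 gives predictable sets $W_k^{ij}$ with $H_{W_k^{ij}}\le T_{i,j+1}$ and

$$\sum_k\mathbb ET_{ij}(d_k)\le4\sum_k\mathbb EH_{W_k^{ij}}(d_k)+6\,\mathbb ET_{i+1,0}(M_n)+26\cdot2^{-K}\mathbb EP(M_n).$$

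Multiply by $2^{K-i-j}$ and add. The last terms contribute at most $104\,\mathbb EP(M_n)$. The middle terms contribute at most $24\sum_{i<K}2^{K-i-1}\mathbb ET_{i+1,0}(M_n)$. The first terms are given by the predictable quadratic form

$$Q_k=4\sum_{i,j<K}2^{K-i-j}H_{W_k^{ij}},\qquad\text{which satisfies } 0\le Q_k\le8\|\cdot\|^2 .$$

Hence

$$\sum_k\mathbb E\|d_k\|^2\le114\,\mathbb E\|M_n\|^2+\sum_k\mathbb EQ_k(d_k). \tag{14}$$

The constants do not depend on $K$. Adding over the coordinates, we obtain (14) for martingales in $X$, again with predictable forms $0\le Q_k\le8\|\cdot\|^2$. This implies (M).

*The space $X$ is not 2-convexifiable.* In $X_K$, choose a node $\omega$ of the last level uniformly at random. Let $M(I)=1$ if $\omega\subset I$, and $M(I)=0$ otherwise. Let $M_k$ be the conditional expectation of $M$ given the node of level $k$ containing $\omega$.

For $1\le k\le D-1$, the difference $d_k$ takes the values $\pm1/2$ at two nodes of level $k$. So $\|d_k\|^2\ge2^KT_{00}(d_k)\ge2^{K-1}$.

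On the other hand, $P(M)=D$ and $T_{ij}(M)=DL_{ij}/\Lambda_i\le2^{-K}D$. So $\|M\|^2\le5D$, and

$$\sum_k\mathbb E\|d_k\|^2\ge\frac{2^K}{20}\,\mathbb E\|M\|^2 .$$

Since $K$ is arbitrary, no equivalent norm on $X$ satisfies (5).

The last assertion of the theorem now follows from Theorem 4.1 and Proposition 4.3. □
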